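\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Act}{\mathrm{Act}}

\begin{document}

\title{Monotone Mass Production for Conjunctions and Disjunctions of Positive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether decomposing a positive boolean function into variable disjoint components, and minimizing these separately, gives an optimal monotone circuit. We show that the result can be almost quadratically larger than the optimum, which is the largest loss possible. The reason is a monotone form of mass production. For every positive function $g$ of $n$ variables, the conjunction or disjunction of $2^{o(n)}$ disjoint copies of $g$ has a monotone circuit with at most $(1+o(1))\binom{n}{\lfloor n/2\rfloor}/n$ gates. For almost all $g$, this is asymptotically the cost of one copy. If $g$ passes from $0$ to $1$ within $o(n)$ consecutive layers of the cube, as almost all positive functions do, then any number $m$ of copies costs at most $2^{o(n)}(2^n+m)$. Some condition on $g$ is necessary here: there are functions that cost $2^{\Omega(n)}$ gates per copy for every $m$.
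\end{abstract}

\section{Introduction}

Decomposition is a standard first step in the minimization of boolean functions. One splits a function into components, as in
\begin{equation*}
abx\vee abyz\vee cx\vee cyz\ \equiv\ (ab\vee c)\,(x\vee yz),
\end{equation*}
and then works on each component separately. For positive DNFs this step is tractable. Bioch \cite{Bioch} computes all modular sets in polynomial time, Emelyanov and Ponomaryov \cite{EP} find variable disjoint conjunctive components, and Ponomaryov \cite{Pon} finds the finest components that share a given set of variables $\Delta$. The last paper is motivated by the search for compact representations, and compares strategies that begin with AND-decomposition and with OR-decomposition.

These results leave the question of whether anything is lost by decomposing. For formulas and disjoint components nothing is lost. A formula for $f_1(x)\wedge f_2(y)$, with $f_1,f_2$ non-constant, restricts to a formula for $f_1$ and to a formula for $f_2$, and the two use different leaves. For circuits with negations the answer is different. Paul \cite{Paul} found functions $g$ for which $g(x)\vee g(y)$ costs hardly more than $g$, and concluded that disjoint decomposition need not give optimal circuits. Uhlig \cite{Uhlig74,Uhlig92} proved that any function of $n$ variables can be evaluated on $2^{o(n/\log n)}$ independent inputs with $(1+o(1))2^n/n$ gates, the worst-case cost of one evaluation. This effect is called \emph{mass production}.

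For positive functions the natural circuit model is the monotone one, and there mass production in Uhlig's sense is impossible. Galbiati and Fischer \cite{GF} proved that a monotone circuit with the two outputs $f_1(x)$ and $f_2(y)$ needs as many gates as two separate circuits. One might therefore expect that $f_1(x)\wedge f_2(y)$ needs that many gates as well, and we know of no earlier counterexample. Hiltgen and Paterson \cite{HP} obtained a kind of mass production for slice functions with many outputs, where a single condition on the weight of the whole input makes negations available. A conjunction of disjoint components satisfies no such condition, even when each component is a slice function.

In this paper we show that the expectation fails for almost all positive functions. Let $C(f)$ be the monotone circuit size of $f$, let $g^{\wedge m}$ and $g^{\vee m}$ be the conjunction and the disjunction of $m$ variable disjoint copies of $g$, and let $W_n=\binom{n}{\lfloor n/2\rfloor}$. First, we prove that for every positive function $g$ of $n$ variables and $m=2^{o(n)}$,
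\[
C(g^{\wedge m}),\ C(g^{\vee m})\ \leqslant\ (1+o(1))\,W_n/n .
\]
For almost all positive $g$, the right-hand side is $(1+o(1))C(g)$ (Corollary~\ref{Cor:Sharp}).

Second, if $g$ passes from $0$ to $1$ within $o(n)$ consecutive layers of the cube, then for every $m$,
\[
C(g^{\wedge m}),\ C(g^{\vee m})\ \leqslant\ 2^{o(n)}(2^n+m)
\]
(Theorem~\ref{Thm:Band}). This gives positive functions of $N$ variables that have monotone circuits of size $N^{1+o(1)}$, although their components need $N^{2-o(1)}$ gates in total. The exponent $2$ is optimal (Corollary~\ref{Cor:Price}).

Third, the second bound does not extend to all positive functions. For large even $n$ there is a positive $g$ with $C(g^{\vee m})\geqslant m\,2^{n/6-o(n)}$ for every $m$ (Theorem~\ref{Thm:Lower}). With negations, by contrast, the cost per copy of every function is polynomial in $n$ once $m$ is large enough \cite{Paul,Albrecht}. As in the classical theory, our circuits are non-uniform and our hard functions are obtained by counting.

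The main obstacle in the upper bounds is that a monotone circuit cannot schedule. When two copies need the same subcircuit, neither can be made to give way to the other. We therefore let their signals collide, and arrange that a collision can only produce a false $1$. False ones are then removed by conjunctions of redundant tests.

\section{Preliminaries}\label{Sect:Prelim}

We order $\{0,1\}^n$ coordinatewise and write $|x|$ for the number of ones in $x$, its \emph{weight}. A function is \emph{positive} if it preserves this order. The truth value of a statement $S$ is denoted by $[S]$. Logarithms are binary.

A \emph{monotone circuit} has AND and OR gates of fan-in two and may use the constants $0,1$. Its \emph{size} is the number of gates, and $C(f)$ is the least size of a monotone circuit for $f$. All thresholds $[|x|\geqslant k]$ of $n$ variables can be computed together with $O(n^2)$ gates.

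The \emph{dual} of $g$ is $g^*(x)=\neg g(\neg x)$. We have $C(g^*)=C(g)$ and $(g^{\wedge m})^*=(g^*)^{\vee m}$, so it will suffice to construct circuits for disjunctions.

\begin{definition}[Band]
A positive function $g$ of $n$ variables \emph{has band} $t$ if there is $k$, with $0\leqslant k\leqslant n-t$, such that $g(x)=0$ for $|x|<k$ and $g(x)=1$ for $|x|>k+t$. For $t=0$ we call $g$ a \emph{$k$-slice}.
\end{definition}

If $g$ has band $t$, then so does $g^*$. We use three classical facts. ``Almost all'' means a fraction that tends to $1$ as $n$ grows.
\begin{itemize}
\item[F1.] Every positive function of $n$ variables has $C(g)\leqslant(1+o(1))W_n/n$ (Andreev \cite{Andreev}; see also the survey \cite{KorSurvey}).
\item[F2.] Almost all positive functions, and almost all $\lfloor n/2\rfloor$-slices, have $C(g)\geqslant(1-o(1))W_n/n$. Indeed, there are $2^{W_n}$ such slices, and circuits of size at most $s$, where $s\geqslant n$, compute at most $2^{s\log s+O(s)}$ functions.
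\item[F3.] Almost all positive functions have band $O(1)$ (Korshunov \cite{Kor,KorSurvey}).
\end{itemize}
Fact F1 is needed only for Corollary~\ref{Cor:Sharp}, and F3 only to describe the scope of Theorem~\ref{Thm:Band}.

\begin{remark}[Separate Outputs Share Nothing]\label{Rem:GF}
A monotone circuit that computes non-constant functions $f_1,\ldots,f_m$ of disjoint blocks of variables at $m$ outputs has at least $\sum_iC(f_i)$ gates. This is the phenomenon found in \cite{GF}, and we recall the argument. In a smallest such circuit no gate computes or reads a constant. Suppose that some gate is reachable from two blocks, and take the first one. By duality, assume it is an AND gate. It equals $0$ whenever all blocks but one are zero. If we replace it by $0$, no output increases, and the $i$-th output is unchanged when the other blocks are zero. By monotonicity that output is still $f_i$, which contradicts minimality.
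\end{remark}

\begin{definition}[Requests and Lookups]
A \emph{request} over $\{0,1\}^n$ is a tuple of $2n$ wires $r_j^e$, where $1\leqslant j\leqslant n$ and $e\in\{0,1\}$. It is \emph{idle} if all the wires are $0$, and it \emph{carries} $a$ if $r_j^e=[a_j=e]$ for all $j,e$. In both cases it is \emph{proper}.

For an arbitrary $f:\{0,1\}^n\to\{0,1\}$, let $Q(f,M)$ be the least size of a monotone circuit that, given $M$ proper requests, outputs $1$ iff one of them carries a true point of $f$. Nothing is required on other inputs.
\end{definition}

For a proper request, all $2^n$ \emph{indicators} $[\text{it carries }a]$ can be computed with $O(2^n)$ gates. If a map $\phi:\{0,1\}^n\to\{0,1\}^{n'}$ has a circuit of size $s$ with negations, then $O(s+n')$ monotone gates turn a request carrying $a$ into one carrying $\phi(a)$, and an idle request into an idle one. To see this, compute each gate together with its complement by De Morgan's laws, and conjoin the outputs with $r_1^0\vee r_1^1$.

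\section{Reduction of Copies to Lookups}\label{Sect:Reduction}

Berkowitz \cite{Berk} observed that negations can be simulated monotonically on one layer of the cube. A simulation on $t$ consecutive layers with overhead $n^{t+O(1)}$ appears in \cite{Kardes}. We need a version that handles linearly many layers.

\begin{lemma}[Listing Lemma]\label{Lem:List}
For every $\varepsilon>0$ there is $\delta\in(0,1/4]$ such that the following holds for all large $n$, all $k$, and all $t\leqslant\delta n$. There is a monotone circuit of size at most $2^{\varepsilon n}$ that maps $x\in\{0,1\}^n$ to at most $2^{\varepsilon n}$ requests. If $|x|\leqslant k+t$, then they are all proper, and they carry exactly the vectors $a\leqslant x$ with $|a|\geqslant k$.
\end{lemma}
\begin{proof}
Let $r=\lceil2/\varepsilon\rceil$. Choose $\delta$ with $rH(2\delta)\leqslant\varepsilon/4$, where $H$ is the binary entropy. Split the coordinates into $r$ parts of size at most $\lceil n/r\rceil$. In each part, colour the strings so that distinct strings of one colour have equal weight and Hamming distance greater than $2t$. A greedy colouring uses $\chi\leqslant(n+1)2^{H(2\delta)n}$ colours.

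A choice of one colour in each part defines a product set $A\subseteq\{0,1\}^n$ whose members have equal weight. These sets partition the cube. For each $A$ of weight at least $k$, form the request
\[
r_j^e=\bigvee_{a\in A,\ a_j=e}[a\leqslant x].
\]
Let $|x|\leqslant k+t$. A member of $A$ below $x$ is within distance $t$ of $x$, so there is at most one such member. The request carries it if it exists, and is idle otherwise.

The set $\{a\in A\mid a_j=e\}$ is again a product. Hence $r_j^e$ is a conjunction of $r$ positive DNFs, each with at most $2^{\lceil n/r\rceil}$ terms. The total size is $O(\chi^rn^22^{n/r})\leqslant n^{O(1)}2^{3\varepsilon n/4}$. \qed
\end{proof}

\begin{lemma}[Copies as Lookups]\label{Lem:Reduce}
For every $\varepsilon>0$ there are $\delta,\beta>0$ such that for all large $n$, all positive $g$ of $n$ variables, and all $m$,
\[
C(g^{\vee m})\ \leqslant\ Q\bigl(g,m\lfloor2^{\varepsilon n}\rfloor\bigr)+O(mn2^{\varepsilon n})+m2^{(1-\beta)n}.
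\]
If $g$ has band at most $\delta n$, then the last term can be omitted.
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma~\ref{Lem:List}. We first choose an interval of integers $I=[k,k+t]$ with $t\leqslant\delta n$, and positive functions $g_0\leqslant g\leqslant g_1$ that agree with $g$ on all vectors whose weight is outside $I$.

If $g$ has band $t\leqslant\delta n$, take $k$ from the definition of the band, and put $g_0=[|x|>k+t]$ and $g_1=[|x|\geqslant k]$. In general, let $I$ consist of the integers within $\delta n/2$ of $n/2$, and put
\[
g_0(x)=\bigvee_{|a|\notin I,\ g(a)=1}[a\leqslant x],\qquad
g_1(x)=\bigwedge_{|b|\notin I,\ g(b)=0}[x\nleqslant b].
\]
By Hoeffding's inequality, at most $2^{n+1}\exp(-\delta^2n/2)$ vectors have weight outside $I$. So $g_0$ and $g_1$ together cost at most $2^{(1-\beta)n}$ gates, for $\beta=\delta^2/2$ and large $n$.

Let $x_1,\ldots,x_m$ be the inputs of the copies. Apply Lemma~\ref{Lem:List} to each $x_i$, and conjoin all the resulting wires with $g_1(x_i)$. Pass the requests of all copies to one lookup circuit for $g$. Output the disjunction of its answer with $g_0(x_1),\ldots,g_0(x_m)$.

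If some $g_0(x_i)=1$, then the output is $1$, which is correct. Otherwise each $x_i$ with $|x_i|\notin I$ has $g_1(x_i)=g_0(x_i)=0$, and its requests are idle. The requests of each remaining $x_i$ are proper and carry only vectors below $x_i$. If $g(x_i)=1$, then one of them carries $x_i$. Thus a true point is carried iff some $g(x_i)=1$. \qed
\end{proof}

\section{Copies of an Arbitrary Positive Function}\label{Sect:All}

For a set $\Delta$ of variables of $g$ and an assignment $p$ to $\Delta$, let $g_p$ be the function of the remaining variables obtained by substituting $p$. As in Uhlig's construction, all requests share one family of subcircuits on fewer variables. As in batch codes \cite{IKOS}, each value can be recovered from several sets of subcircuits. In our case these sets must be chosen without regard to the other requests, and recovery must be monotone. The second requirement is met by the counting identity (\ref{Eq:Count}) below.

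\begin{lemma}[Sharing the Subfunctions]\label{Lem:Share}
Let $g$ be a positive function of $n$ variables, let $q=2^\kappa\geqslant2M^2$, and let $\Delta$ be a set of $8\kappa<n$ variables. Then
\[
Q(g,M)\ \leqslant\ \sum_pC(g_p)+O\bigl(M^2(2^n/q+nq^{12})\bigr).
\]
\end{lemma}
\begin{proof}
Identify the assignments to $\Delta$ with $\F_q^8$, and write a point of the cube as $(p,v)$ with $p\in\F_q^8$. If request $i$ is not idle, let $(p_i,v_i)$ be the point it carries.

\smallskip\noindent\emph{Recovery sets.}
Any eight or fewer distinct vectors $(1,\tau,\ldots,\tau^7)$, with $\tau\in\F_q$, are linearly independent. Choose $2M^2$ distinct vectors of this form and name them $u_{ik},u'_{ik}$, for $1\leqslant i,k\leqslant M$. Put
\[
B_{ik}=\{\lambda u_{ik}+\mu u'_{ik}\mid\lambda,\mu\in\F_q\setminus\{0\}\}.
\]
A non-idle request $i$ \emph{occupies} the points of $\bigcup_k(p_i+B_{ik})$.

We claim that for some $k$, no point of $p_i+B_{ik}$ is occupied by another request. Suppose that a request $j\neq i$ occupies points of both $p_i+B_{ik}$ and $p_i+B_{ik'}$, where $k\neq k'$. Then
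\[
p_j-p_i=b-c=b'-c'
\]
for some $b\in B_{ik}$, $b'\in B_{ik'}$, $c\in B_{jl}$, and $c'\in B_{jl'}$. The equation $b-c-b'+c'=0$ is a linear relation among at most eight of the chosen vectors, and $u_{ik}$ has a non-zero coefficient in it. This is impossible. So each of the other $M-1$ requests excludes at most one of the $M$ values of $k$, which proves the claim.

\smallskip\noindent\emph{Monotone recovery.}
Fix $i,k$. Let $\Lambda,\Lambda'$ be the lines spanned by $u_{ik},u'_{ik}$, and let $\Pi=\Lambda+\Lambda'$. For a subspace $X$, define the integer $\sigma_X(p,v)=\sum_{z\in p+X}g(z,v)$, and put $\theta_{ik}=\sigma_\Pi-\sigma_\Lambda-\sigma_{\Lambda'}$. Since $B_{ik}=\Pi\setminus(\Lambda\cup\Lambda')$ and $\Lambda\cap\Lambda'=\{0\}$, we have
\begin{equation}\label{Eq:Count}
\sum_{z\in p+B_{ik}}g(z,v)\ =\ \theta_{ik}(p,v)+g(p,v).
\end{equation}
The value of $\theta_{ik}$ is cheap to obtain. For $X\in\{\Lambda,\Lambda',\Pi\}$, the number $\sigma_X(p,v)$ depends only on the pair $(p+X,v)$, and there are at most $2^n/q$ such pairs. From request $i$ we compute the indicators of these pairs, then those of the values of $\sigma_X$, and then those of the values of $\theta_{ik}$. This takes $O(2^n/q+q^8)$ gates.

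\smallskip\noindent\emph{The circuit.}
For each $z\in\F_q^8$, take one optimal circuit for $g_z$. Its input is the coordinatewise disjunction of the vectors $v_i$ over all requests $i$ that occupy $z$. Let $w_z$ be its output. The condition that $i$ occupies $z$ is a disjunction of at most $Mq^2$ indicators $[p_i=p]$, so all these inputs cost $O(M^2q^{10}+Mnq^8)$ gates. Now compute
\[
y_{ik}=\bigvee_{p\in\F_q^8}\ \bigvee_{s=-1}^{(q-1)^2}\ [p_i=p]\wedge[\theta_{ik}(p_i,v_i)=s]\wedge\Bigl[\sum_{z\in p+B_{ik}}w_z>s\Bigr]
\]
with $O(q^{12})$ gates for each pair $i,k$, and output $\bigvee_i\bigwedge_ky_{ik}$.

If request $i$ is idle, then all $y_{ik}=0$. Otherwise $w_z\geqslant g(z,v_i)$ at every point $z$ that it occupies, because $g_z$ is positive. So if $g(p_i,v_i)=1$, then (\ref{Eq:Count}) gives $y_{ik}=1$ for all $k$. If $g(p_i,v_i)=0$, take $k$ as in the claim. Then $w_z=g(z,v_i)$ on $p_i+B_{ik}$, and (\ref{Eq:Count}) gives $y_{ik}=0$. \qed
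\end{proof}

\begin{theorem}[Many Copies from One Expansion]\label{Thm:All}
For every $\alpha\in(0,1/20]$ there is $\gamma>0$ such that the following holds for all large $n$. If $g$ is a positive function of $n$ variables, $\Delta$ is a set of $8\lfloor\alpha n\rfloor$ of them, and $m\leqslant2^{\gamma n}$, then
\[
C(g^{\wedge m}),\ C(g^{\vee m})\ \leqslant\ \sum_pC(g_p)+2^{(1-\gamma)n},
\]
where $p$ ranges over the assignments to $\Delta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lem:Reduce} with $\varepsilon=\alpha/8$, and put $\gamma=\min(\alpha/8,\beta/3)$. There are $M\leqslant2^{\alpha n/4}$ requests, so Lemma~\ref{Lem:Share} applies with $q=2^{\lfloor\alpha n\rfloor}$. Apart from $\sum_pC(g_p)$, the number of gates for $g^{\vee m}$ is
\[
O\bigl(2^{(1-\alpha/2)n}+n2^{12.5\alpha n}+2^{(1+\gamma-\beta)n}\bigr)=o\bigl(2^{(1-\gamma)n}\bigr).
\]
For $g^{\wedge m}$, apply this to $g^*$, whose subfunctions are the duals of the $g_p$. \qed
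\end{proof}

\begin{corollary}[Monotone Mass Production]\label{Cor:Sharp}
For every $\varepsilon>0$ there is $\gamma>0$ such that for all large $n$, all positive $g$ of $n$ variables, and all $m\leqslant2^{\gamma n}$,
\[
C(g^{\wedge m}),\ C(g^{\vee m})\ \leqslant\ (1+\varepsilon)\,W_n/n .
\]
For $m=2^{o(n)}$ and almost all positive $g$, both quantities equal $(1+o(1))C(g)$.
\end{corollary}
\begin{proof}
Since $W_n/n\sim\sqrt{2/\pi}\;2^n/n^{3/2}$, fact F1 bounds the sum in Theorem~\ref{Thm:All} by $(1+o(1))(1-8\alpha)^{-3/2}\,W_n/n$. The first statement follows by taking $\alpha$ small. The second follows from F2, because a non-constant $g$ is a subfunction of both $g^{\wedge m}$ and $g^{\vee m}$. \qed
\end{proof}

\section{Copies of a Function with a Narrow Band}\label{Sect:Band}

In Section~\ref{Sect:All}, every request is wired to every shared subcircuit. This is too expensive when there are about $2^n$ requests. We now merge the requests in stages, and use expanders to limit the false information created at each stage. Recovering a set recursively from its hashed images is a familiar technique in group testing; see, e.g., \cite{NPR}.

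We rely on the following theorem of Guruswami, Umans, and Vadhan \cite{GUV}. Fix $\alpha>0$. For every $U=\{0,1\}^\ell$, every integer $K$ with $2\leqslant K\leqslant|U|$, and every $\eta\in(0,1)$, there are $D=O(\ell\log K/\eta)^{1+1/\alpha}$ maps $\phi_j$ from $U$ to a set of size at most $D^2K^{1+\alpha}$ such that $|\bigcup_j\phi_j(L)|\geqslant(1-\eta)D|L|$ whenever $|L|\leqslant K$. The maps are computable in time polynomial in $\ell$ and $\log D$. In particular,
\begin{equation}\label{Eq:Exp}
\frac1D\sum_{j=1}^D|\phi_j(L)|\ \geqslant\ (1-\eta)|L|\qquad\text{for all }L\subseteq U\text{ with }|L|\leqslant K.
\end{equation}

The number of \emph{repetitions} in a list is its length minus the number of distinct entries. The first lemma of this section answers most requests correctly when there are few repetitions. The second one removes both limitations.

\begin{lemma}[Approximate Lookup]\label{Lem:Approx}
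For every integer $c\geqslant1$ there is $\zeta>0$ such that the following holds for all large $b$, with $B=2^b$ and $\eta=B^{-\zeta}$. For every $T\subseteq\{0,1\}^{(c+1)b}$ there is a monotone circuit of size at most $B^{c+3}$ that takes $B^c$ requests over $\{0,1\}^{(c+1)b}$ and gives one answer to each.

Suppose that the requests are proper, $s$ of them are not idle, and the list of carried vectors has $\rho$ repetitions. Then every request that carries a member of $T$ is answered by $1$. At most $c\rho+4c^2\eta s$ non-idle requests are \emph{false positives}, i.e., carry a non-member and are answered by $1$.
\end{lemma}
\begin{proof}
Let $U_t=\{0,1\}^{(t+1)b}$ and $\zeta=1/(10c(2c+1))$. For $1\leqslant t\leqslant c$, apply the theorem above to $U_t$ with $K=3B^{t-1}$ and $\alpha=1/(2c)$. For large $b$, the number of maps is at most $D_0=B^{1/(5c)}$. Their range has size at most $9B^{2/5}B^{t-1/2}\leqslant B^t$, so we regard them as maps $\phi_j:U_t\to U_{t-1}$. We may also assume that $(1-\eta)^{-c}\leqslant2$.

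For $t=0,\ldots,c$, we construct a circuit $A_t$. Its inputs are $B^t$ requests over $U_t$ and the characteristic vector of a set $T\subseteq U_t$. Besides the answers, it outputs the characteristic vector of a set $L\subseteq U_t$, computed by a subcircuit that does not read $T$. For proper requests, with $S$ the set of carried vectors, we shall have:
\begin{itemize}
\item[a.] $S\subseteq L$ and $|L|\leqslant(1-\eta)^{-t}s$;
\item[b.] members of $T$ are answered by $1$, and there are at most $t\rho+4t^2\eta s$ false positives.
\end{itemize}

The circuit $A_0$ computes the indicators of its only request, so that $L=S$, and answers $[L\cap T\neq\varnothing]$. It has size $O(B)$.

For $t\geqslant1$, divide the requests into $B$ groups of size $B^{t-1}$. Treat the groups separately and output the union of their sets $L$. The values of $s$ for the groups add up to the total, and their values of $\rho$ add up to at most the total. It is therefore enough to obtain (a) and (b) for one group. For a group, do the following.
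\begin{enumerate}
\item For each $j$, apply $\phi_j$ to the requests and pass them to a separate copy of $A_{t-1}$. Let $L_j$ be the set that this copy outputs.
\item Compute $L=\{z\in U_t\mid\phi_j(z)\in L_j\text{ for all }j\}$.
\item Give the set $T_j=\phi_j(T\cap L)$ to the $j$-th copy.
\item Answer each request by the conjunction of its answers in all the copies.
\end{enumerate}
Every step is monotone. No cycle arises, because $L_j$ is computed without reading $T_j$.

We verify (a). The inclusion $S\subseteq L$ follows by induction. Let $L'\subseteq L$ with $|L'|\leqslant3B^{t-1}$. Since $\phi_j(L')\subseteq L_j$, inequality (\ref{Eq:Exp}) and induction give
\[
|L'|\leqslant(1-\eta)^{-t}s\leqslant2s\leqslant2B^{t-1}.
\]
So $L$ has no subset of size $3B^{t-1}$, and we may take $L'=L$.

We verify (b). A carried vector $a\in T$ lies in $T\cap L$, so $\phi_j(a)\in T_j$ for all $j$, and the answer is $1$. Now fix $j$ and consider a false positive that carries $a\notin T$. Either it is a false positive of the $j$-th copy, or $\phi_j(a)=\phi_j(z)$ for some $z\in L\setminus\{a\}$. At most $2(|L|-|\phi_j(L)|)$ members of $L$ share their image with another member. So the second case covers at most $\rho+2(|L|-|\phi_j(L)|)$ requests. By (\ref{Eq:Exp}), the average of this number over $j$ is at most $\rho+4\eta s$.

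The list passed to the $j$-th copy has $\rho+|S|-|\phi_j(S)|$ repetitions, which is at most $\rho+\eta s$ on average. Averaging over $j$, we find that the number of false positives is at most
\[
(t-1)(\rho+\eta s)+4(t-1)^2\eta s+\rho+4\eta s\ \leqslant\ t\rho+4t^2\eta s.
\]

It remains to count gates. For one group and one $j$, applying $\phi_j$ costs $B^{t-1}b^{O(1)}$ gates, and steps 2--4 cost $O(B^{t+1})$. Hence $|A_t|\leqslant BD_0(|A_{t-1}|+O(B^{t+1}))$, and $|A_c|=O(D_0^cB^{c+2})\leqslant B^{c+3}$. Substituting constants for $T$ in $A_c$ gives the required circuit. \qed
\end{proof}

To avoid repetitions, we use the standard reduction of a point to a random line through it in a low-degree extension (cf.\ \cite{BF,IKOS}). To remove the remaining errors, we use the fact that a monotone circuit can make a request idle once it has been answered by $0$.

\begin{lemma}[Almost Linear Lookup]\label{Lem:Lookup}
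For every $\varepsilon>0$, all large $n$, every $f:\{0,1\}^n\to\{0,1\}$, and every $M$, we have $Q(f,M)\leqslant2^{\varepsilon n}(2^n+M)$.
\end{lemma}
\begin{proof}
Fix an integer $c>6/\varepsilon$, take $\zeta$ from Lemma~\ref{Lem:Approx}, and fix an integer $d>\max(5,10/\varepsilon,2c/\zeta)$. The implied constants below depend on $c$ and $d$.

\smallskip\noindent\emph{Encoding.}
Let $\lambda=\lceil n/d\rceil$ and $q=2^{\lambda+\lceil\log d\rceil+1}$, so that $2^n\leqslant q^d=O(2^n)$. Represent the elements of $\F_q$ by bit strings. Padding with zeros embeds $\{0,1\}^n$ in $X^d$, where $X\subseteq\F_q$ has $2^\lambda$ elements. By interpolation, $f$ extends to a polynomial $F$ on $\F_q^d$ of total degree at most $d(2^\lambda-1)<q-1$. A univariate polynomial of degree less than $q-1$ sums to zero over $\F_q$. Choose an $\F_2$-linear map $\pi:\F_q\to\F_2$ with $\pi(1)=1$. Then, for all $a\in\{0,1\}^n$ and $u\in\F_q^d$,
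\begin{equation}\label{Eq:Line}
f(a)=\bigoplus_{\tau\neq0}\pi\bigl(F(a+\tau u)\bigr).
\end{equation}
By a \emph{line} we mean here the list of the $q-1$ points $a+\tau u$ with $\tau\neq0$.

\smallskip\noindent\emph{Directions.}
Put $M_0=q^{d-5}$ and $R=8cq(2n+2)$. For large $n$ we have $M_0\leqslant2^n$. We claim that there are vectors $u_{ik}\in\F_q^d$, for $i\leqslant M_0$ and $k\leqslant R$, with the following property. For every set of $s$ indices $i$ and all $a_i\in\{0,1\}^n$, the list of the $sR(q-1)$ points $a_i+\tau u_{ik}$ has at most $sR/(8c)$ repetitions.

Choose the vectors independently and uniformly. Fix the indices and the $a_i$, and reveal the $sR$ lines one at a time. Call a line bad if its direction is zero or it meets an earlier line. Each point of a new line is uniformly distributed. So, given the earlier lines, it is bad with probability at most
\[
\bigl(1+M_0R(q-1)^2\bigr)/q^d\leqslant R/q^3.
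\]
A bad line adds fewer than $q$ repetitions, and the other lines add none. A violation thus requires at least $w=sR/(8cq)=(2n+2)s$ bad lines. Its probability is at most
\[
\binom{sR}{w}\Bigl(\frac{R}{q^3}\Bigr)^{w}\leqslant\Bigl(\frac{24cR}{q^2}\Bigr)^{w}\leqslant2^{-(2n+2)s}
\]
for large $n$, since $R/q^2=O(n/q)$. There are at most $2^{2ns}$ choices of the indices and the $a_i$, and $\sum_{s\geqslant1}4^{-s}<1$. This proves the claim.

\smallskip\noindent\emph{One round.}
Suppose we have $M_0$ proper requests, of which $s$ are not idle. From request $i$, carrying $a_i$, form requests for all the points $a_i+\tau u_{ik}$. Let $B=2^b$ with $b=\lceil(d\log q)/c\rceil$. Then $B^c\geqslant q^d\geqslant M_0Rq$ and $\eta=B^{-\zeta}\leqslant q^{-2}$. Pad the points to $(c+1)b$ bits, add idle requests as needed, and pass the new requests to two circuits from Lemma~\ref{Lem:Approx}, one for each of the sets
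\[
T_e=\{z\in\F_q^d\mid\pi(F(z))=e\},\qquad e=0,1.
\]
Each circuit has at most $sR/8+4c^2\eta sRq\leqslant sR/4$ false positives.

The two answers for a point $z$ are upper bounds on the bit $\pi(F(z))$ and on its complement. For each line, pass these answers to a monotone circuit of size $O(q)$ that computes the parity of $q-1$ bits from the bits and their complements. By (\ref{Eq:Line}) and monotonicity, the result is at least $f(a_i)$. It equals $f(a_i)$ if the line has no false positive. Finally, conjoin every wire of request $i$ with the conjunction of the results of its $R$ lines.

After the round, each request is either unchanged or idle. A request that carries a true point is unchanged. A request that carries a false point survives only if each of its $R$ lines has a false positive, so at most $s/2$ such requests survive.

\smallskip\noindent\emph{The circuit.}
Perform $n+1$ rounds and output the disjunction of all wires of the resulting requests. If a true point is carried, then the output is $1$. Otherwise the number of non-idle requests is at least halved in every round, and the output is $0$.

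A round has size $2B^{c+3}+M_0Rq\,n^{O(1)}=O(2^{(1+3/c)n})$. For $M$ requests, take the disjunction of $\lceil M/M_0\rceil$ such circuits. Since $M_0\geqslant2^{(1-5/d)n}$, the size is $O\bigl(n2^{(3/c+5/d)n}(2^n+M)\bigr)$, and $3/c+5/d<\varepsilon$. \qed
\end{proof}

\begin{theorem}[Any Number of Copies]\label{Thm:Band}
For every $\varepsilon>0$ there is $\delta>0$ such that for all large $n$, every positive $g$ of $n$ variables with band at most $\delta n$, and every $m$,
\[
C(g^{\wedge m}),\ C(g^{\vee m})\ \leqslant\ 2^{\varepsilon n}(2^n+m).
\]
In particular, this holds for all slices and, by F3, for almost all positive functions.
\end{theorem}
\begin{proof}
Lemmas~\ref{Lem:Reduce} and \ref{Lem:Lookup}, both applied with $\varepsilon/3$, give
\[
C(g^{\vee m})\leqslant2^{\varepsilon n/3}(2^n+m2^{\varepsilon n/3})+O(mn2^{\varepsilon n/3}).
\]
The same bound holds for $g^*$, and hence for $g^{\wedge m}$. \qed
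\end{proof}

We can now answer the question from the introduction. If $f=f_1\wedge\ldots\wedge f_m$ with non-constant variable disjoint components, then minimizing them separately gives a circuit of size $\sum_iC(f_i)+m-1$. By Remark~\ref{Rem:GF}, no monotone circuit that computes all the components has fewer than $\sum_iC(f_i)$ gates.

\begin{corollary}[The Price of Decomposition]\label{Cor:Price}
For every such decomposition of a positive function $f$,
\[
\sum_iC(f_i)+m-1<(C(f)+1)^2.
\]
For infinitely many $N$, there is a positive function $f$ of $N$ variables whose finest conjunctive decomposition satisfies
\[
C(f)\leqslant N^{1+o(1)}\qquad\text{and}\qquad\sum_iC(f_i)\geqslant N^{2-o(1)}.
\]
Both statements also hold for disjunctive decomposition. In that case $f$ can be given by a positive DNF with at most $N^2$ occurrences of variables.
\end{corollary}
\begin{proof}
Each $f_i$ is a subfunction of $f$, so $C(f_i)\leqslant C(f)$. Since $f$ depends on at least $m$ variables, we have $m\leqslant C(f)+1$. This gives the first statement.

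Let $n$ be odd and $k=(n-1)/2$. By F2, there is a $k$-slice $g$ with $C(g)=\Omega(W_n/n)$. It depends on all its variables, since a slice that ignores a variable is a threshold function of the others. It also has no decomposition into two non-constant conjunctive components. Otherwise, setting the variables of the smaller component to $0$ and the others to $1$ would give a false point of weight greater than $k$.

Take $m=2^n$ and $f=g^{\wedge m}$, so that $N=n2^n$. The finest components of $f$ are the copies of $g$, and together they cost $\Omega(2^nW_n/n)=N^{2-o(1)}$. Theorem~\ref{Thm:Band} gives $C(f)\leqslant N^{1+o(1)}$. For disjunctions take $f^*$, which has a positive DNF with at most $m2^n$ terms of length at most $n$. \qed
\end{proof}

\section{A Function Whose Copies Remain Expensive}\label{Sect:Lower}

For a slice $h$, Theorem~\ref{Thm:Band} applies to both $h^{\wedge m}$ and $h^{\vee m}$. We show that its bound can fail when the two operations are combined, already for $(h^{\wedge2})^{\vee m}$.

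The \emph{nodes} of a circuit are its inputs and gates. A node of a monotone circuit is \emph{active} on $x$ if it has value $1$ on $x$ and value $0$ on the zero vector. The set $\Act(x)$ of active nodes grows with $x$, and every active gate has an active predecessor.

\begin{lemma}[Few Active Nodes]\label{Lem:Active}
Let $g$ be a non-constant positive function of $\ell$ variables. Then $g$ has a monotone circuit in which every node feeds at most two gates, and every false point of $g$ activates at most $3C(g^{\vee m})/m+\ell$ nodes.
\end{lemma}
\begin{proof}
Take a circuit for $g^{\vee m}$ with $s=C(g^{\vee m})$ gates. By inserting at most $2s$ gates of the form $v\vee v$, make every node feed at most two gates. There are now at most $3s+\ell m$ nodes.

Start with all $m$ blocks of inputs equal to zero. For $i=1,\ldots,m$ in turn, assign to block $i$ a false point of $g$ that maximizes the number of nodes with value $1$. No value ever decreases, so at some step $i$ this number grows by at most $3s/m+\ell$. Replace the earlier blocks by their assigned values and the later blocks by zeros. The resulting circuit computes $g$ on block $i$ and has the required property. \qed
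\end{proof}

\begin{theorem}[Exponential Cost per Copy]\label{Thm:Lower}
For every large $n$ there is a positive function $g$ of $2n$ variables such that, for all $m\geqslant1$,
\[
C(g^{\vee m})=C\bigl((g^*)^{\wedge m}\bigr)\ \geqslant\ m\,2^{n/3}/n .
\]
\end{theorem}
\begin{proof}
Let $h$ be a random $\lfloor n/2\rfloor$-slice of $n$ variables. Let $Y$ and $Z$ be its sets of true and false points of weight $\lfloor n/2\rfloor$. There are $2^{O(W_n/n)}$ circuits, with negations allowed, of size at most $W_n/n^2$. A fixed circuit that accepts at least $W_n/32$ points of this weight rejects all of $Z$ with probability at most $2^{-W_n/32}$. So we can fix $h$ with $|Y|\geqslant W_n/4$ and the following property:
\begin{itemize}
\item[$(\ast)$] every circuit of size at most $W_n/n^2$ that rejects all of $Z$ accepts at most $|Y|/8$ points of $Y$.
\end{itemize}

Put $g(x,y)=h(x)\wedge h(y)$ and $E=\lfloor3C(g^{\vee m})/m\rfloor+2n$. Take the circuit from Lemma~\ref{Lem:Active}, and fix a topological order of its nodes. We prove that $E^3=\Omega(W_n/n^2)$, with an absolute constant. This gives $E=\Omega(2^{n/3}/n^{5/6})$ and implies the theorem.

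\smallskip\noindent\emph{Subcircuits.}
Let $V$ be a set of nodes that contains the inputs. Freeze every node outside $V$ at its value on the zero vector, and let $\Act_V(x,y)$ be the set of active nodes of the resulting circuit. By monotonicity, $\Act_V(x,y)\subseteq\Act(x,y)$. Induction along the order gives a partial converse:
\begin{itemize}
\item[$(\ast\ast)$] if $u\in\Act(x,y)$, and $V$ contains $u$ and all earlier nodes of $\Act(x,y)$, then $u\in\Act_V(x,y)$.
\end{itemize}

\smallskip\noindent\emph{A random grid.}
Let $r=8E$, and choose $x_1,\ldots,x_r,y_1,\ldots,y_r$ independently and uniformly from $Y$. Let $R_{ij}$ consist of the first $E+1$ nodes of $\Act(x_i,y_j)$, or of all of them if there are fewer. Let $V_{ij}$ consist of the inputs, the nodes of $\bigcup_{i'\neq i}R_{i'j}$, and the gates fed by nodes of this union. Then $|V_{ij}|=O(E^2)$.

For each row $i$, define a test $t_i(x)$ that accepts iff the set
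\[
\bigcup_j\Act_{V_{ij}}(x,y_j)
\]
has more than $E$ nodes or contains the output. The test has a circuit of size $O(E^3)$ with negations, and its definition does not involve $x_i$. It rejects every $x\in Z$. Indeed, the union is then contained in $\Act(x,1^n)$, and $(x,1^n)$ is a false point of $g$.

Suppose that the bound $O(E^3)$ on the size of the tests is at most $W_n/n^2$. We derive a contradiction. By $(\ast)$, we have $t_i(x_i)=1$ with probability at most $1/8$.

Put $P_{ij}=\Act_{V_{ij}}(x_i,y_j)$. Call the cell $(i,j)$ \emph{row-good} if $t_i(x_i)=0$ and every node of $R_{ij}\cap P_{ij}$ also lies in $R_{ij'}$ for some $j'\neq j$. Consider a row with $t_i(x_i)=0$. Each cell $(i,j)$ that is not row-good has a node in $R_{ij}\cap P_{ij}$ that lies in no other $R_{ij'}$. These nodes are distinct for distinct cells, and $|\bigcup_jP_{ij}|\leqslant E$. So there are at most $E=r/8$ such cells in the row. The expected fraction of cells that are not row-good is therefore at most $1/4$.

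Exchanging the roles of rows and columns defines sets $V'_{ij}$ and $P'_{ij}$, and \emph{column-good} cells, with the same estimate. Hence, for some outcome, some cell $(i,j)$ is both row-good and column-good.

\smallskip\noindent\emph{A good cell is impossible.}
We show, by induction along the order, that every $u\in R_{ij}$ lies in $P_{ij}\cap P'_{ij}$. By the induction hypothesis, each earlier node of $\Act(x_i,y_j)$ lies in $R_{ij}\cap P'_{ij}$. Since the cell is column-good, each of them lies in $R_{i'j}$ for some $i'\neq i$. The node $u$ is an input or is fed by one of them. So $V_{ij}$ contains all these nodes and $u$, and $(\ast\ast)$ gives $u\in P_{ij}$. The symmetric argument gives $u\in P'_{ij}$.

Thus $|R_{ij}|\leqslant|P_{ij}|\leqslant E$, which means that $R_{ij}$ is the whole of $\Act(x_i,y_j)$. Since $g(x_i,y_j)=1$, this set contains the output. Then so does $P_{ij}$, contrary to $t_i(x_i)=0$. \qed
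\end{proof}

It follows that the condition on the band cannot be dropped from Theorem~\ref{Thm:Band} when $\varepsilon<1/6$, and that the bound of Corollary~\ref{Cor:Sharp} fails for every $\gamma>5/6$. The best exponent $\gamma$ remains open.

\end{document}
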